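# A Short Proof of the Stochastic Adversary Interpretation of SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni, Crammer and Globerson showed that minimizing the multiclass hinge loss against a stochastic adversary amounts to regularizing by the largest norm of a weight vector. Their proof applies strong duality to a linear program over probability measures, and then solves a dual with infinitely many constraints. We give a short proof that uses no duality, minimax or separation theorem. Its main step is to set the gradient of one sum of squares to zero, and to read the resulting equation as the statement that a certain perturbation has mean zero. The method also recovers their results for general norms, general convex losses and the log-loss.

## 1 Introduction

The penalty term in a support vector machine can be explained as the price of robustness. In the model of Livni, Crammer and Globerson [9], an adversary adds to each training point a random vector of mean zero and expected length $\sigma$. Their main theorem says that the learner's best response is to minimize the hinge loss plus $\sigma\max_k\|w_k\|_2$.

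One half of this theorem is the Cauchy–Schwarz inequality. The work lies in showing that the adversary can do that much damage while keeping its perturbation centered. In [9] this is supplied by Isii's strong duality theorem for moment problems [4].

Here we argue directly. Suppose that the adversary can raise the loss by $\sigma s$ and no more. We need a point within distance $s$ of all the weight vectors, and we look for it by least squares. If the fit is imperfect, its residuals sum to zero. They therefore define a centered perturbation, and this perturbation raises the loss by more than $\sigma s$. So the fit is perfect.

Section 3.1 contains the whole proof of the main theorem. Sections 3.2 and 3.3 treat other norms and losses. Results are numbered to match their counterparts in [9].

## 2 Problem Formulation

The sample is $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{1,\dots,L\}$. A classifier is a tuple $w=(w_1,\dots,w_L)$ of vectors in $\mathbb R^d$, and its hinge loss is

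$$\ell(x,y;w)=\max_k\big[(w_k-w_y)\cdot x+\mathbf 1_{k\ne y}\big].$$

For all $x,z\in\mathbb R^d$ and all labels $j,y$, the definition gives

$$\ell(x+z,y;w)\le \ell(x,y;w)+\max_k w_k\cdot z-w_y\cdot z, \tag{1}$$

$$\ell(x,y;w)\ge (w_j-w_y)\cdot x. \tag{2}$$

Fix $\sigma>0$. (For $\sigma=0$ there is neither a perturbation nor a penalty, and nothing to prove.) Call a random vector $Z$ *admissible* if $E Z=0$ and $E\|Z\|_2=\sigma$. The empirical loss and the robust loss are

$$H(w)=\frac1n\sum_i\ell(x_i,y_i;w),\qquad R(w)=\frac1n\sum_i\ \sup_{Z\text{ admissible}}E\,\ell(x_i+Z,y_i;w).$$

The problem $\mathrm{RSVM}_2(\sigma)$ is to minimize $R$.

For $c\in\mathbb R^d$, write $w-c$ for the *translate* $(w_1-c,\dots,w_L-c)$. Translation changes neither the predictions nor the loss, so it leaves $H$ and $R$ unchanged.

## 3 Solving the classification problems

### 3.1 Solving RSVM$_2$

The regularized problem, called $(\ell_2)_\infty\mathrm{SVM}(\sigma)$ in [9], is to minimize

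$$F(w)=H(w)+\sigma\max_k\|w_k\|_2 .$$

Since $R$ is translation invariant and $F$ has bounded level sets, their minimizers can agree only up to translation. This is also the meaning of the equivalence in [9], whose proof ends by translating $w$. We prove it by comparing the two objectives at every $w$.

**Theorem 3.1.** *For every $w$,*

$$R(w)=\min_{c\in\mathbb R^d}F(w-c). \tag{3}$$

*Hence $R$ and $F$ have the same optimal value, and the minimizers of $R$ are exactly the translates of the minimizers of $F$.*

*Proof.* Put $z=Z$ in (1), apply Cauchy–Schwarz and take expectations. This gives $R\le F$, so $R(w)=R(w-c)\le F(w-c)$ for every $c$.

Now write $R(w)=H(w)+\sigma s$, where $s\ge0$ by Jensen's inequality. It remains to find $c$ with $\|w_k-c\|_2\le s$ for all $k$. Let $c$ minimize the differentiable, coercive function¹

$$\Phi(c)=\sum_k\big(\|w_k-c\|_2-s\big)_+^2 ,$$

and suppose that $K=\{k:\|w_k-c\|_2>s\}$ is not empty. For $k\in K$, let $u_k$ be the unit vector in the direction of $w_k-c$. The equation $\nabla\Phi(c)=0$ reads

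$$\sum_{k\in K}\big(\|w_k-c\|_2-s\big)\,u_k=0 .$$

Draw $J\in K$ with probabilities proportional to these positive coefficients. Then $Eu_J=0$, and therefore

$$E[w_J\cdot u_J]=E[(w_J-c)\cdot u_J]=E\|w_J-c\|_2>s. \tag{4}$$

For $0<\varepsilon<1$, toss an independent coin and set

$$Z=\begin{cases}\sigma u_J/\varepsilon&\text{with probability }\varepsilon,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

This $Z$ is admissible. By (2) with $j=J$, and since $Eu_J=0$,

$$E\,\ell(x+Z,y;w)\ \ge\ (1-\varepsilon)\,\ell(x,y;w)+\varepsilon\,E[(w_J-w_y)\cdot x]+\sigma E[w_J\cdot u_J]. \tag{6}$$

Average over the sample and let $\varepsilon\to0$. By (4) we get $R(w)>H(w)+\sigma s$, a contradiction. So $K$ is empty, which proves (3). The remaining assertions follow by minimizing (3) over $w$. □

¹ Here $t_+=\max(t,0)$. The function $v\mapsto(\|v\|_2-s)_+^2$ is differentiable at $v\neq0$ by the chain rule. At $v=0$ it has gradient zero, because it lies between $0$ and $\|v\|_2^2$.

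Geometrically, (3) says that the adversary adds $\sigma$ times the radius of the smallest ball containing $w_1,\dots,w_L$. For two classes this radius is $\frac12\|w_1-w_2\|_2$, which gives the binary SVM with an unsquared norm penalty.

With more classes, the adversary cannot simply center its perturbation by a random sign. By (1), a symmetric $Z$ gains at most $\frac\sigma2\max_{j,k}\|w_j-w_k\|_2$. For three unit vectors at mutual angles of $120^\circ$ this is $\sigma\sqrt3/2$, whereas the true gain is $\sigma$. The role of $\Phi$ is to balance the directions without symmetry.

### 3.2 Extension to general norms

From now on $\|\cdot\|$ is any norm on $\mathbb R^d$, and admissibility means $EZ=0$ and $E\|Z\|=\sigma$. We write $\|g\|_*=\max_{\|z\|\le1}g\cdot z$ for the dual norm, and use the standard identity $\|z\|=\max_{\|g\|_*\le1}g\cdot z$.

**Theorem 3.2.** *Theorem 3.1 holds for every norm, with $F(w)=H(w)+\sigma\max_k\|w_k\|_*$.*

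The function $\Phi$ was the sum of the squared Euclidean distances from $c$ to the balls of radius $s$ around the $w_k$. We keep the Euclidean distances and change only the balls, so the norm need not be smooth.

**Claim.** *Let $g_1,\dots,g_m\in\mathbb R^d$ and $s\ge0$. If the balls $B_k=\{v:\|v-g_k\|_*\le s\}$ have no common point, then there are a random index $J$ and vectors $u_k$ with*

$$\|u_J\|=1,\qquad Eu_J=0,\qquad E[g_J\cdot u_J]>s .$$

*Proof of the Claim.* Choose $c\in\mathbb R^d$ and $v_k\in B_k$ to minimize $\sum_k\|v_k-c\|_2^2$. The minimum exists because the balls are compact and the sum is coercive in $c$. By hypothesis, the residuals $z_k=v_k-c$ are not all zero.

Differentiating in $c$ gives $\sum_kz_k=0$. Differentiating along the segment from $v_k$ to any $v\in B_k$ gives $(v-v_k)\cdot z_k\ge0$. Thus

$$v_k\cdot z_k=\min_{v\in B_k}v\cdot z_k=g_k\cdot z_k-s\|z_k\|.$$

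Summing over $k$,

$$\sum_k\big(g_k\cdot z_k-s\|z_k\|\big)=\sum_k(c+z_k)\cdot z_k=\sum_k\|z_k\|_2^2>0 .$$

Take $P(J=k)$ proportional to $\|z_k\|$, and $u_k=z_k/\|z_k\|$ whenever $z_k\neq0$. □

*Proof of Theorem 3.2.* As before, (1) gives $R(w)\le F(w-c)$ for all $c$, now by $w_k\cdot z\le\|w_k\|_*\|z\|$. Write $R(w)=H(w)+\sigma s$ with $s\ge 0$. If the dual balls of radius $s$ around the $w_k$ had no common point, the Claim, (5) and (6) would give $R(w)>H(w)+\sigma s$. So they share a point $c$, and $F(w-c)\le R(w)$. □

### 3.3 Extension to general losses

Now let $\ell(x,y;w)$ be real valued and convex in $x$, and define $H$ and $R$ from it. We make the two assumptions of [9]:

1. Translating $w$ does not change the loss.
2. The subgradients of $\ell(\cdot,y;w)$, collected over all points, form the set $aw_y+V(w)$. Here $a\ne0$ is a constant and $V(w)$ does not depend on $y$.

**Theorem 3.3.** *Under these assumptions Theorem 3.1 holds for every norm, with $F(w)=H(w)+\sigma\sup_{v\in V(w)}\|v\|_*$. The value $+\infty$ is allowed.*

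*Proof.* Let $f:\mathbb R^d\to\mathbb R$ be convex, so that it has a subgradient at every point, and let $G$ be the set of all its subgradients. We first show that

$$\sup_{Z\text{ admissible}}Ef(x+Z)=f(x)+\sigma\min_c\,\sup_{g\in G}\|g-c\|_* . \tag{7}$$

Write the left side as $f(x)+\sigma s$, where $s\in[0,\infty]$ by Jensen's inequality. If $g$ is a subgradient at $x+z$, then

$$f(x+z)\le f(x)+g\cdot z\le f(x)+c\cdot z+\|g-c\|_*\|z\|.$$

Hence $s\le\sup_{g\in G}\|g-c\|_*$ for every $c$. This settles the case $s=\infty$.

For finite $s$, we must show that the dual balls of radius $s$ around the points of $G$ have a common point. If they do not, then by compactness neither do the balls around some $g_1,\dots,g_m\in G$. Apply the Claim to these, and define $Z$ by (5). Since $g_k$ is a subgradient, there is a constant $b_k$ with $f(x+z)\ge b_k+g_k\cdot z$ for all $z$. So

$$Ef(x+Z)\ge(1-\varepsilon)f(x)+\varepsilon\,Eb_J+\sigma E[g_J\cdot u_J].$$

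This exceeds $f(x)+\sigma s$ for small $\varepsilon$, a contradiction. So (7) holds.

Apply (7) to each $f=\ell(\cdot,y_i;w)$ and absorb $aw_{y_i}$ into $c$. This gives

$$R(w)=H(w)+\sigma\min_c\sup_{v\in V(w)}\|v-c\|_* .$$

The two assumptions imply $V(w-b)=V(w)+ab$ for every $b\in\mathbb R^d$. Substituting $c=-ab$ yields $R(w)=\min_bF(w-b)$. □

For the log-loss there is no need to compute $V$.

**Corollary 3.4.** *Theorems 3.1 and 3.2 hold for $\ell(x,y;w)=\log\sum_k e^{(w_k-w_y)\cdot x}$.*

*Proof.* Their proofs use only convexity in $x$, translation invariance, (1) and (2). The log-loss has the first two properties. Bounding each factor $e^{(w_k-w_y)\cdot z}$ by the largest one gives (1), and keeping only the $j$th term of the sum gives (2). □

## 4 Related Work

The closest work is [9], to which all four equivalences are due. Its proof of Theorem 3.1 invokes strong duality [4] and splits the semi-infinite dual constraints by a scaling argument. It then reduces them to norm constraints, eliminates the multipliers and translates the weights. The authors also report that a supplementary file constructs distributions approaching the supremum. We have not seen that file, and we claim no novelty for the existence of such a sequence.

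Moving a small mass a long way, as in (5), is a familiar device in Wasserstein robust optimization. There the worst case of a convex loss is governed by its Lipschitz constant; see [10] and [6, Proposition 6.18]. The mean is unconstrained in those results, so a single direction suffices. Li, Lin, Blanchet and Nguyen [7] do impose a mean zero constraint. They treat a quadratic loss and cost directly, and general losses by semi-infinite duality. The preprint [11] bounds the worst case under a mean constraint by subtracting a linear function from the loss. Its Corollary 1 states that the bound is exact for convex losses and the 1-Wasserstein distance. Formula (7) is a statement of this kind, and we do not present it as new.

Another way to obtain balanced directions is to quote the classical fact that the center of the smallest enclosing ball lies in the convex hull of the contact points. That moves the work into the quoted fact, which is proved by separation in [1, Lemma 2] and by duality or minimax in [8, Theorem 1.1(b)]. Our proof needs no optimality condition for that nonsmooth problem, and does not assume that a smallest ball exists.

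The least squares device is also old. Iusem and De Pierro [5] study least squares solutions of systems of convex constraints. Dax [3], and Contesse, Hiriart-Urruty and Penot [2], use least squares to prove theorems of the alternative. Our contribution is to apply it with the radius set equal to the adversary's own gain per unit budget, so that any nonzero residual produces a better adversary.

## 5 Discussion

The main theorem of [9] follows from the inequalities of Cauchy–Schwarz and Jensen, together with the vanishing of a gradient at a minimum. The argument also makes two features of the theorem visible.

First, the translation $c$ is the center of a smallest ball around the weights. This explains why a single translation serves all the training points, although each faces its own adversary.

Second, the hinge loss enters essentially through (1) and (2), which describe its slopes and ignore the margin. This explains why the log-loss receives the same regularizer.

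We have not treated the separate model $\mathrm{RSVM}_2^2$ of [9], which constrains $E\|Z\|_2^2$. There the jump (5) has cost $\sigma^2/\varepsilon$, so the limit $\varepsilon\to0$ is unavailable.
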